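# Exact Community Recovery with General Edge Laws and Side Information: The Reach of Spectral Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaudio and Joshi (2024) gave a spectral algorithm, with no clean-up stage, that exactly recovers two communities from Bernoulli or rank-one Gaussian observations and node side information. We remove every assumption on the two-community edge laws, and we reach the information-theoretic threshold, which can lie strictly beyond their condition. The same algorithm is optimal for any fixed number of distinct communities at the critical scale, provided that their edge laws are affinely independent or satisfy a Lindeberg condition. It uses one truncated singular value decomposition and is unaffected by repeated eigenvalues. Some such proviso is needed: in a three-community stochastic block model where exact recovery is possible, no entrywise encoding of the graph has outlier eigenvectors that keep the communities apart.

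## 1 Introduction

The vertices of $[n]$ are divided among $K$ hidden communities, recorded by $\sigma^*\in[K]^n$. Each pair $\{i,j\}$ carries an observation $A_{ij}$, whose law $P_{ab}$ depends on the communities $a,b$ of its endpoints. Each vertex also carries *side information* $y_i$, whose law $S_a$ depends on its own community. Exact recovery asks for the communities with no vertex misplaced.

Gaudio and Joshi (2024) solve this problem by thresholding a combination of eigenvectors, shifted by the log-likelihood ratio of $y$. Their theorems allow any side information, but they have three restrictions. There are two communities. The edge laws are Bernoulli or rank-one Gaussian. Finally, success is proved under the Chernoff condition $I^*>1$ of Dreveton et al. (2023), which Asadi et al. (2026) have since shown is not necessary.

> *Objective 1: To reach the information-theoretic threshold with a single-stage spectral algorithm, without a parametric model for the edges.*

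**Background on spectral algorithms.** Abbe et al. (2020) proved that the signs of one eigenvector are optimal in the symmetric two-community stochastic block model (SBM). Dhara et al. (2023) used two encodings of the data for the censored SBM. Gaudio and Liu (2024) treated $K$ communities and finitely many sparse edge labels, assuming that the parameter matrix of every label has distinct nonzero eigenvalues. Zhou (2026) attains the oracle error up to a constant factor in Bernoulli SBMs with a nonsingular parameter matrix, by likelihood updates on a low-rank reconstruction. None of these results includes side information.

Multi-stage algorithms are known for general edge laws when there is one law within communities and one across them (Xu et al., 2020; Avrachenkov et al., 2022). They are also known for Bernoulli edges with side information (Saad and Nosratinia, 2018; Asadi et al., 2026).

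Gaudio and Joshi propose exponential families and $K>2$ as future work, and they leave open whether a spectral method can handle degenerate spectra.

> *Objective 2: To decide which degeneracies are real obstacles for spectral algorithms.*

### 1.1 Our Contribution

**Two communities.** Theorem 1 gives an optimal spectral algorithm for all edge laws and all side information. The laws may be sparse or dense, have different supports, and vary arbitrarily with $n$. The theorem enlarges the proved range of success even for Gaussian edges and noisy labels (Example 2.2).

**More communities.** Theorem 2 covers $K$ communities, with no condition on eigenvalue multiplicities. It includes all the models of Gaudio and Liu, now with side information. It also includes Gaussian models whose mean matrix has distinct rows and any rank.

**A real obstacle.** Theorem 3 finds the threshold at which spectral embeddings separate the communities of an SBM of any rank. It can be strictly worse than the information-theoretic threshold.

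**Techniques.** We follow Gaudio and Joshi in imitating a genie and in choosing among a few candidates by posterior probability. Transforming edge weights (Gallagher et al., 2019), stacking matrices (Jones and Rubin-Delanchy, 2020) and reading communities from a low-rank approximation (McSherry, 2001) are established devices. Our entrywise bound combines the leave-one-out method of Abbe et al. (2020) with the Neumann series of Eldridge et al. (2018). The new ingredients are a bounded encoding that nearly preserves the error exponent of arbitrary laws, and a basis-free formula for the scores. We also use a convex limit shape for the embedded communities, which justifies the final selection and yields Theorem 3.

**Organization.** Section 2 sets up the model and Section 3 states the results. Section 4 introduces the genie, and Section 5 turns it into an algorithm. Section 6 lists open questions. Proofs are in the appendices.

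## 2 Preliminaries

### 2.1 Models

**Definition 2.1 (General block model).** Fix $K\ge2$ and a probability vector $\rho$ with positive entries. The labels $\sigma_i^*$ are i.i.d. with law $\rho$, and $\mathcal C_a=\{i:\sigma^*_i=a\}$. Given $\sigma^*$, the variables $A_{ij}=A_{ji}\sim P_{\sigma_i^*\sigma_j^*}$ for $i<j$ and $y_i\sim S_{\sigma^*_i}$ are independent. Here $P_{ab}=P_{ba}$.

The laws and their sample spaces may depend on $n$, and they are known to the algorithm. We use the same symbols for their densities. Put
$$\varepsilon=\frac{\log n}{n},\qquad \bar P=\frac1{K^2}\sum_{a,b}P_{ab},\qquad r_{ab}=\frac{dP_{ab}}{d\bar P}-1,\qquad \Gamma_n(w)=\frac1\varepsilon\sum_c\Big\|\sum_a w_ar_{ac}\Big\|_{\bar P}^2,$$
where $\|\cdot\|_{\bar P}$ is the $L^2(\bar P)$ norm. Write $H^2(P,P')=\int(\sqrt P-\sqrt{P'})^2$ and $H_*^2=\max H^2(P_{ab},P_{cd})$. For $K\geq3$ we use three assumptions.

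- **(A1) Critical scale.** $H_*^2=O(\varepsilon)$.
- **(A2) Distinct communities.** $\liminf\Gamma_n(e_a-e_b)>0$ for all $a\ne b$.
- **(A3)** At least one of the following holds.
  - (i) *Affine independence:* $\liminf\Gamma_n(w)>0$ for every nonzero $w\perp\mathbf 1$.
  - (ii) *Lindeberg condition:* $\int r_{ab}^4\,d\bar P=o(\varepsilon)$ for all $a,b$.

Two families illustrate them. In both, $Q$ is a fixed symmetric matrix.

1. *Sparse weighted graphs.* Let $P_{ab}=(1-\varepsilon Q_{ab})\delta_0+\varepsilon Q_{ab}\nu_{ab}$, with any fixed laws $\nu_{ab}$ for the nonzero weights. Then (A1), (A2) and (A3)(i) hold if the $K$ vectors of measures $(Q_{ac}\nu_{ac})_c$ are affinely independent.
2. *Gaussian matrices.* Let $P_{ab}=\mathcal N(\sqrt\varepsilon Q_{ab},1)$. Then (A1), (A2) and (A3)(ii) hold if the rows of $Q$ are distinct.

### 2.2 Exact Recovery

Write $\sigma\sim\sigma'$ if the two labelings differ by a permutation of $[K]$. An estimator $\hat\sigma$ *achieves exact recovery* if $\mathbb P(\hat\sigma\sim\sigma^*)\to1$. The posterior probability of $\sigma$ given $(A,y)$ is denoted by $\pi(\sigma)$.

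### 2.3 Information-Theoretic Threshold

For $a\neq b$ and $0<t<1$, define
$$L_n^{ab}(t)=-\frac1\varepsilon\sum_c\rho_c\log\int P_{ac}^{1-t}P_{bc}^{t},\qquad \psi_y^{ab}(t)=S_a(y)^{1-t}S_b(y)^t\,n^{-L_n^{ab}(t)},$$
$$I=\liminf_{n\to\infty}\ \min_{a\ne b}\ \frac{-1}{\log n}\log\int\inf_{0<t<1}\psi^{ab}_y(t)\,dy.\tag{1}$$
This is the Chernoff–TV divergence of Asadi et al. (2026), written for general laws. For the SBM without side information it is the divergence of Abbe and Sandon (2015). The quantity $I^*$ of Gaudio and Joshi uses the same $t$ for every $y$, so $I\ge I^*$.

**Example 2.2.** Take $\mathbb Z_2$-synchronization with signal strength such that $L_n^{12}(t)=2t(1-t)$. Let $y_i$ be the true label, flipped with probability $n^{-0.9}$. Then $I^*=0.95$, whereas $I=\max_t\{0.9t+2t(1-t)\}>1.05$.

The next statement extends the converse of Asadi et al. beyond Bernoulli edges.

**Proposition 2.3.** *Suppose that $K=2$ or that (A1) holds. If $I<1$, no estimator achieves exact recovery.*

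## 3 Main Results

Algorithm 1, given in Section 5, has one smoothing parameter $\kappa$.

**Theorem 1 (Two communities).** *Let $K=2$, with arbitrary edge laws and side information. If $I>1$, then Algorithm 1 achieves exact recovery for every sufficiently small constant $\kappa>0$.*

**Theorem 2 ($K$ communities).** *Assume (A1)–(A3), with arbitrary side information. If $I>1$, then Algorithm 1 achieves exact recovery for every sufficiently small constant $\kappa>0$.*

In both theorems, if some estimator returns $\sigma^*$ itself with probability tending to one, then so does Algorithm 1.

**Remark 3.1.** Assumption (A2) cannot be omitted, whatever the algorithm. Take $K=4$, uniform $\rho$, and Gaussian edges that depend only on whether the endpoints lie in the same group, $\{1,2\}$ or $\{3,4\}$. Let $y_i$ consist of two bits. The first bit gives the community within the first group, the second does so within the second group, and the unused bit is uniform. A strong enough edge signal gives $I>1$. Yet exchanging the roles of the groups yields, with high probability, a different partition with the same posterior.

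To address (A3), we define a broad class of spectral embeddings. Let $\tau=(\log\log n)^{-1/4}$, and let $\mathbb E_{ab}$ denote expectation under $P_{ab}$.

**Definition 3.2.** A function $g=g_n$ of one edge observation, with values in a fixed Euclidean space, is *tame* if
$$\sup\|g\|=O(1),\qquad \|\mathbb E_{ab}\,g\|=O(\varepsilon),\qquad \mathbb E_{ab}\|g\|^2=O(\varepsilon)\qquad\text{for all }a,b.$$
An *encoding* is a tame function $f$ with values in the symmetric $d\times d$ matrices. It defines the $nd\times nd$ matrix $F$ with blocks $F_{ij}=f(A_{ij})$ and $F_{ii}=0$. The *embedding* $Y_i$ of vertex $i$ lists the vectors $\sqrt n\,\lambda u(i)/\log n\in\mathbb R^d$, over orthonormal eigenpairs $(\lambda,u)$ of $F$ with $|\lambda|\ge\tau\log n$.

Block-diagonal encodings allow any fixed number of matrices, and symmetric dilations allow singular vectors.

Now consider the SBM $P_{ab}=\mathrm{Bern}(\varepsilon Q_{ab})$ without side information, where $Q$ has positive entries and distinct rows. Let $V$ be the span of $\mathbf 1$ and the columns of $Q$. For $x,x'\in[0,\infty)^K$, put
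$$D_a(x)=\sum_c\Big(x_c\log\frac{x_c}{\rho_cQ_{ac}}-x_c+\rho_cQ_{ac}\Big),\qquad J=\min_{a\ne b}\ \min_{x-x'\perp V}\max\{D_a(x),D_b(x')\}.$$

**Theorem 3 (Spectral threshold of the SBM).**

1. *If $J>1$, single-linkage clustering on the outlier singular vectors of $A$ stacked with a constant matrix achieves exact recovery.*
2. *If $J<1$, then for every encoding, $\min\{\|Y_i-Y_j\|:\sigma^*_i\ne\sigma^*_j\}\to0$ in probability. For $F=A$, the convex hulls of two embedded communities also intersect with high probability.*
3. *For every $\rho$, there is an interval of values $\gamma>0$ for which*
$$Q=\gamma\begin{pmatrix}3&2&1\\2&2&2\\1&2&3\end{pmatrix}\qquad\text{has}\qquad J<1<I.$$

Part 2 excludes every decision rule that is stable under vanishing perturbations of the embedding. For the adjacency matrix it also excludes every linear rule.

## 4 Genie-Aided Estimators

A genie who knows all labels except the $i$th compares, up to the prior, the sums $\sum_{j\ne i}\log P_{a\sigma_j^*}(A_{ij})+\log S_a(y_i)$. For general laws the summands may be unbounded or infinite, so they are unsuitable as matrix entries. We mix each law with a little of $\bar P$ and define
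$$f_{ab}=\log\big(1+(1-\kappa)r_{ab}\big),\qquad z_i^*(a)=\sum_{j\ne i}f_{a\sigma_j^*}(A_{ij})+\log S_a(y_i).$$
The functions $f_{ab}$ are bounded, and the smoothed genie still succeeds with a margin.

**Lemma 4.1.** *Assume (A1) and $I>1$. There are $\delta,\kappa_0>0$ such that, for fixed $\kappa\in(0,\kappa_0]$, with high probability*
$$z_i^*(\sigma_i^*)\ge z_i^*(b)+\delta\log n\qquad\text{for all $i$ and all }b\ne\sigma_i^*.$$

## 5 From the Genie to a Spectral Algorithm

The genie needs the row sums of the matrix $(f_{ac}(A_{ij}))$ over the unknown set $\mathcal C_c$. If the right singular vectors span all vectors that are constant on communities, the low-rank approximation replaces each row by its averages over communities. A single column, indexed by a typical *anchor* vertex in $\mathcal C_c$, then reveals the sums. Stacking makes all the matrices share their right singular vectors.

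Let $f^\circ_{ab}=f_{ab}-\int f_{ab}\,d\bar P$ and $\gamma_a=n\sum_c\rho_c\int f_{ac}\,d\bar P$, and set
$$g=\big(\varepsilon,\ (r_{ab})_{a\le b},\ (f^\circ_{ab})_{a\le b}\big)\in\mathbb R^m,\qquad m=K^2+K+1.\tag{2}$$

**Algorithm 1 (Spectral recovery).**

0. If $K=2$, keep each $A_{ij}$ independently with probability $\min\{1,16\varepsilon/(\rho_{\min}H_*^2)\}$, and otherwise replace it by an erasure symbol. Steps 1–3 use the resulting observations and their laws.
1. Stack the $m$ zero-diagonal matrices $(g_l(A_{ij}))_{i,j}$ into $M\in\mathbb R^{mn\times n}$.
2. Compute $\hat M=\sum_ks_ku_kv_k^\top$, summing over singular triples with $s_k\ge\tau\log n$. Let $\hat F_{ab}=\hat F_{ba}$ be the $n\times n$ layer of $\hat M$ corresponding to $f^\circ_{ab}$.
3. Sample $\lceil\log n\rceil$ vertices uniformly. For each $K$-tuple $(j_1,\dots,j_K)$ of them, form the candidate $i\mapsto\arg\max_az_i(a)$, where
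$$z_i(a)=n\sum_c\rho_c\hat F_{ac}(i,j_c)+\gamma_a+\log S_a(y_i).$$
4. Return a candidate with the largest posterior $\pi$.

Each score vector is a linear combination of layers of singular vectors, plus a constant and the side-information term. No label of a candidate is ever revised. Step 4 plays the role of the choice of eigenvector signs in Gaudio and Joshi. Besides the decomposition, the algorithm takes $O(n^2\log^Kn)$ operations and density evaluations.

The analysis rests on three lemmas. The first needs no gap between outlier eigenvalues. Let $F^*$ have blocks $\mathbb E_{\sigma_i^*\sigma_j^*}f$, including on the diagonal.

**Lemma 5.1.** *For any encoding, with high probability, every eigenpair $(\lambda,u)$ of $F$ with $\|u\|_2=1$ and $|\lambda|\ge\tau\log n$ satisfies*
$$\|u-\bar u\|_2=o(1),\qquad\|\lambda u-F\bar u\|_\infty=o(\log n/\sqrt n),\qquad\text{where }\bar u=F^*u/\lambda.$$

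The other two lemmas hold under the hypotheses of Theorem 1 or Theorem 2. For $K=2$, the scores $z^*$ refer to the data after Step 0.

**Lemma 5.2.** *With high probability, some tuple in Step 3 gives $z_i(a)=z_i^*(a)+o(\log n)$, uniformly in $i$ and $a$.*

**Lemma 5.3.** *With high probability, every $\sigma$ with $\pi(\sigma)\ge\pi(\sigma^*)$ satisfies $\sigma\sim\sigma^*$.*

## 6 Discussion and Future Work

Neither the form of the edge laws nor repeated eigenvalues prevent a spectral algorithm from being optimal. Affine dependence in sparse models can prevent it. Three questions remain.

- **Several scales.** Can (A1) be removed for $K\ge3$? Erasing observations may destroy the signal between the closest communities.
- **Unknown laws.** For which classes of laws can the encoding be learned without changing the threshold?
- **Beyond entrywise encodings.** Is there a natural single-stage spectral method for the range $J<1<I$?

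## Appendix A: Notation and Probability Facts

Except in statements about the posterior, we condition on $\sigma^*$ with $\big||\mathcal C_a|-\rho_an\big|\le n^{2/3}$ for all $a$. This event has probability $1-o(1)$. The constant $C$ may change from line to line. Let $Z\in\{0,1\}^{n\times K}$ be the membership matrix, and let $\langle w,w'\rangle_\rho=\sum_c\rho_cw_cw'_c$.

For $x\in(\mathbb R^d)^n$ we write $\|x\|_\infty=\max_i\|x(i)\|$. A *block vector* is constant on each community, so it satisfies $\|x\|_\infty\le C\|x\|_2/\sqrt n$.

We use three standard results.

**Bennett's inequality.** If $X_j$ are independent and centered, $|X_j|\le b$ and $\sum_j\mathbb EX_j^2\le v$, then
$$\mathbb P\Big(\Big|\sum_jX_j\Big|\ge s\Big)\le2\Big(\frac{ev}{bs}\Big)^{s/b}.\tag{3}$$
Hence, for tame $g$, with high probability
$$\max_{i,c}\Big\|\sum_{j\in\mathcal C_c\setminus\{i\}}g(A_{ij})\Big\|=O(\log n).\tag{4}$$
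The bound in (4) improves to $o(\log n)$ if the means and second moments of $g$ are $o(\varepsilon)$.

**Spectral norm** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13). Let $X$ be a symmetric $n\times n$ matrix with independent centered entries bounded by $b$, whose variances sum to at most $v$ in each row. Then $\mathbb P(\|X\|\ge4\sqrt v+s)\le ne^{-s^2/(Cb^2)}$ for an absolute constant $C$.

**Gärtner–Ellis theorem** (Dembo and Zeitouni, 1998, Theorem 2.3.6). Suppose $(\log n)^{-1}\log\mathbb E\,n^{\langle\theta,N\rangle}\to\Lambda(\theta)$, where $\Lambda$ is finite and differentiable everywhere. Then the random vectors $N$ satisfy the large deviation principle at speed $\log n$. The rate function is the Legendre transform $\Lambda^*$, and its sublevel sets are compact.

**Consequences of (A1).** The densities $p_{ab}=1+r_{ab}$ lie in $[0,K^2]$ and average to $1$. For $p,q\in[0,K^2]$ and $0<t<1$,
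$$(p-q)^2\le4K^2(\sqrt p-\sqrt q)^2,\qquad 0\le(1-t)p+tq-p^{1-t}q^t\le(\sqrt p-\sqrt q)^2.$$
The last bound holds because a nonnegative concave function of $t$ is at most twice its value at $1/2$. So (A1) gives, uniformly in $t$,
$$\|r_{ab}\|_{\bar P}^2=O(\varepsilon),\qquad\int P_{ac}^{1-t}P_{bc}^t=1-O(\varepsilon).\tag{5}$$
If $\int\phi\,d\bar P=0$, then $\mathbb E_{ab}\phi=\int\phi\,r_{ab}\,d\bar P$. Therefore
$$|\mathbb E_{ab}\phi|\le C\sqrt\varepsilon\,\|\phi\|_{\bar P},\qquad\mathbb E_{ab}\phi^2\le K^2\|\phi\|_{\bar P}^2.\tag{6}$$
For fixed $\kappa$ we have $f_{ab}=(1-\kappa)r_{ab}+O(r_{ab}^2)$. By (5) and (6), the $f_{ab}$ and the function $g$ in (2) are tame.

**A posterior bound.** A class of $\sim$ contains at most $K!$ labelings. Thus every estimator $\tilde\sigma$, randomized or not, satisfies
$$\mathbb P\big(\tilde\sigma\sim\sigma^*,\ \pi(\sigma^*)\le x\big)\le K!\,x.\tag{7}$$

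**The effect of Step 0.** Let $K=2$. The triangle inequality gives $\max_cH^2(P_{1c},P_{2c})\ge H_*^2/4$. Taking $t=1/2$ shows that the expression inside the $\liminf$ in (1) is at least
$$L_n^{12}(1/2)\ge\rho_{\min}H_*^2/(8\varepsilon).\tag{8}$$
Erasure multiplies every $H^2$ by the retention probability, so (A1) holds after Step 0. Whenever that probability is below $1$, the right side of (8) becomes $2$. Hence Step 0 preserves $I>1$, and we may assume (A1) in proving Theorem 1.

## Appendix B: Proofs for the Genie and the Threshold

### B.1 Proof of Lemma 4.1

Choose $\delta>0$ and $t_0\in(0,1/4)$ with $(1-2t_0)I>1+3\delta$. Let $\mathcal T=[t_0,1-t_0]$. Fix $a\ne b$ and write $\psi_y=\psi_y^{ab}$.

*Restricting $t$.* The function $\psi_y$ is log-convex. For any $t\in(0,1)$, the point $t'=(1-2t_0)t+t_0$ lies in $\mathcal T$, and $\psi_y(t')\le\psi_y(t)^{1-2t_0}\psi_y(1/2)^{2t_0}$. Since $\int\psi_y(1/2)\,dy\le1$, Hölder's inequality gives, for large $n$,
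$$\int\inf_{\mathcal T}\psi_y\,dy\le\Big(\int\inf_{(0,1)}\psi_y\,dy\Big)^{1-2t_0}\le n^{-1-3\delta}.\tag{9}$$

*The cost of smoothing.* Define
$$\Phi_\kappa(p,q)=p\Big(\frac{\kappa+(1-\kappa)q}{\kappa+(1-\kappa)p}\Big)^t,\qquad\Phi_0(p,q)=p^{1-t}q^t.$$
This is jointly continuous in $(\kappa,t,p,q)\in[0,\frac12]\times\mathcal T\times[0,K^2]^2$. Continuity at $p=0$ follows from $\Phi_\kappa\le Cp^{1-t}$. It is also smooth near $p=q=1$.

Let $\tilde\Phi_\kappa$ be $\Phi_\kappa$ minus its first-order Taylor polynomial in $(p,q)$ at $(1,1)$. Then, uniformly in $t\in\mathcal T$,
$$|\tilde\Phi_\kappa-\tilde\Phi_0|\le\omega(\kappa)\big((p-1)^2+(q-1)^2\big),\qquad\omega(\kappa)\to0\text{ as }\kappa\to0.$$
Near $(1,1)$ this follows from uniform convergence of the Hessians. Elsewhere it follows from uniform convergence of the functions.

Each Taylor polynomial, evaluated at $(p_{ac},p_{bc})$, has $\bar P$-integral $1$. So (5) gives
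$$\mathbb E_{ac}\,e^{t(f_{bc}-f_{ac})}=\int\Phi_\kappa(p_{ac},p_{bc})\,d\bar P=\int P_{ac}^{1-t}P_{bc}^t+O(\omega(\kappa)\varepsilon).$$
For small $\kappa$ and large $n$, the product of these factors over $j\neq i$, with $c=\sigma_j^*$, is therefore at most $n^{-L_n^{ab}(t)+\delta}$ for all $t\in\mathcal T$.

*Chernoff bound.* For $i\in\mathcal C_a$ and every $t\in\mathcal T$,
$$\mathbb P\big(z_i^*(a)-z_i^*(b)\le\delta\log n\mid y_i=y\big)\le n^{2\delta}\,\psi_y(t)/S_a(y).$$
Optimize $t$ for each $y$ and integrate against $S_a$. By (9), the result is at most $n^{-1-\delta}$. A union bound over $i$ and $b$ completes the proof. ∎

### B.2 Proof of Proposition 2.3

Pass to a subsequence along which $\int\inf_t\psi^{ab}_y\,dy\ge n^{-1+4\delta}$ for fixed $a\neq b$ and $\delta>0$. If $K=2$, then (8) gives (A1) along this subsequence.

As in Abbe et al. (2016), we set aside a small set of vertices. Let $U$ contain $\lfloor n^{1-\delta}\rfloor$ vertices from each of $\mathcal C_a$ and $\mathcal C_b$. Put $\mathcal M_a=S_a\otimes\bigotimes_{j\notin U}P_{a\sigma^*_j}$, and define $\mathcal M_b$ likewise. We claim that
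$$\int\min(\mathcal M_a,\mathcal M_b)\ge n^{-1+2\delta}.\tag{10}$$

Since $\inf_t\psi_y\le\min\{S_a(y),S_b(y)\}$, the values $y$ with $S_a(y)/S_b(y)\notin[1/n,n]$ contribute at most $2/n$ to $\int\inf_t\psi_y\,dy$. Fix any other $y$, and let
$$\varphi(t)=\log\int\mathcal M_a(y,x)^{1-t}\mathcal M_b(y,x)^t\,dx.$$
By (5), $\varphi=\log\psi_y+o(\log n)$ uniformly. Moreover, $\varphi$ is an affine function with absolute slope at most $\log n$, plus a convex function with values in $[-C\log n,0]$. For $t_0<1/4$, it follows that $\varphi'(t_0)\le C\log n$ and $\varphi'(1-t_0)\ge-C\log n$, with $C$ independent of $t_0$.

Let $t$ minimize $\varphi$ on $[t_0,1-t_0]$. There are three possibilities:

- $\varphi'(t)=0$;
- $t=t_0$ and $0\le\varphi'(t)\le C\log n$;
- $t=1-t_0$ and $-C\log n\le\varphi'(t)\le0$.

Under the law on $x$ proportional to $\mathcal M_a^{1-t}\mathcal M_b^t$, the variable $X=\log(\mathcal M_b/\mathcal M_a)$ is a sum of independent terms and has mean $\varphi'(t)$. Its variance is $O(\log n)$, by (5) and the bound
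$$p^{1-t}q^t\log^2(q/p)\le C_{t_0}\big((p-1)^2+(q-1)^2\big)\quad\text{on }(0,K^2]^2.$$
In each of the three cases, Chebyshev's inequality gives
$$\int\min(\mathcal M_a,\mathcal M_b)\,dx=e^{\varphi(t)}\,\mathbb E\min\{e^{-tX},e^{(1-t)X}\}\ge n^{-Ct_0-o(1)}\inf\psi_y.$$
Taking $Ct_0<\delta$ and integrating over $y$ proves (10).

For $i\in U$, let $E_i$ be the event that $(y_i,(A_{ij})_{j\notin U})$ is at least as likely under the other label in $\{a,b\}$ as under the true one. These events are independent, and (10) gives $\sum_i\mathbb P(E_i)\to\infty$.

The observations $(A_{ij})_{j\in U\setminus\{i\}}$ are independent of all these events. Their laws under the two labels have squared Hellinger distance $O(\varepsilon|U|)=o(1)$, so their likelihood ratio is at least $1/2$ with probability $1-o(1)$.

Thus the number of single-label changes with posterior at least $\rho_{\min}\pi(\sigma^*)/2$ tends to infinity in probability. It follows that $\pi(\sigma^*)\to0$ in probability. By (7), every estimator has success probability tending to zero along the subsequence. ∎

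## Appendix C: Entrywise Behavior of Eigenvectors

### C.1 Proof of Lemma 5.1

Let $W=(F-F^*)/\log n$. Apply the spectral norm bound to each of the $d^2$ coordinates of $f$. The diagonal blocks of $W$ are $O(1/n)$, so with high probability $\|W\|\le\theta:=C/\sqrt{\log n}$.

Put $\eta=\tau^2$. We first show that, with high probability, every block vector $x$ satisfies
$$\|W^kx\|_\infty\le C\eta^{k-1}\|x\|_\infty\qquad\text{for all }k\ge1.\tag{11}$$
By linearity, it suffices to treat the $Kd$ vectors $x_0=\mathbf 1_{\mathcal C_c}\otimes e_p$. Let $x_k=W^kx_0$. By (4), $\|x_1\|_\infty\le C'$ with high probability, for a constant $C'\geq1$. Set $\alpha_k=C'\eta^{k-1}$.

Let $W^{(i)}$ be $W$ with block row and column $i$ deleted. Define
$$x_k^{(i)}=(W^{(i)})^k(x_0)_{-i},\qquad\Delta_k=\max_i\|(x_k)_{-i}-x_k^{(i)}\|_2.$$
Separating coordinate $i$ in $x_{k+1}=Wx_k$ gives
$$\Delta_{k+1}\le\theta(\Delta_k+\|x_k\|_\infty),\qquad\|x_{k+1}(i)\|\le\theta(\Delta_k+\|x_k\|_\infty)+\|W_{i,-i}\,x_k^{(i)}\|.\tag{12}$$

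The vector $x_k^{(i)}$ is independent of $W_{i,-i}$. Condition on it, and suppose that
$$\|x_k^{(i)}\|_\infty\le2\alpha_k,\qquad\|x_k^{(i)}\|_2\le\theta\alpha_k\sqrt n.\tag{13}$$
Apply (3) to each coordinate of $(\log n)W_{i,-i}x_k^{(i)}$, with $b=C\alpha_k$ and $v=C\alpha_k^2$. This gives
$$\mathbb P\big(\|W_{i,-i}x_k^{(i)}\|>\eta\alpha_k/2\big)\le2d\Big(\frac{C}{\eta\log n}\Big)^{\eta\log n/C}.$$
The right side is smaller than any power of $1/n$, because $\eta\log\log n\to\infty$. So with high probability, for all $i$ and $1\le k\le\log n$, (13) implies $\|W_{i,-i}x_k^{(i)}\|\le\eta\alpha_k/2$.

We now show by induction that $\Delta_k\le\alpha_k$ and $\|x_k\|_\infty\le\alpha_k$. Both hold for $k=1$, since $\Delta_1\le\theta$. If they hold for $k\le\log n$, then (13) holds, because $\|x_k^{(i)}\|_2\le\theta^k\sqrt n$. Then (12) bounds both quantities at step $k+1$ by $(2\theta+\eta/2)\alpha_k\le\alpha_{k+1}$. For $k>\log n$ we have directly $\|x_k\|_2\le\theta^k\sqrt n\le\eta^k$. This proves (11).

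Now write $\lambda=\lambda'\log n$, so that $u=\bar u+Wu/\lambda'$. Then $\|u-\bar u\|_2\le\theta/\tau=o(1)$. Since $\bar u$ is a block vector, $\|\bar u\|_\infty=O(n^{-1/2})$. The expansion $u=\sum_{k\ge0}(W/\lambda')^k\bar u$ yields
$$\lambda u-F\bar u=F^*(u-\bar u)+\log n\sum_{k\ge2}(\lambda')^{1-k}W^k\bar u.$$
The first term is a block vector of Euclidean norm $o(\log n)$, because $\|F^*\|=O(\log n)$. By (11), the second has sup norm $O((\eta/\tau)\log n/\sqrt n)$. Both are $o(\log n/\sqrt n)$ in sup norm. ∎

### C.2 Singular vectors of a stack

Let $g$ be any tame $\mathbb R^m$-valued function, and build $M$ as in Step 1. Define the *profile* $N_i\in\mathbb R^{m\times K}$ to have $c$th column
$$\frac1{\log n}\sum_{j\in\mathcal C_c\setminus\{i\}}g(A_{ij}).$$

To show that a probability tends to one, it suffices to do so along a further subsequence of every subsequence. We may therefore assume that the bounded matrices $B_{l,n}=\varepsilon^{-1}(\mathbb E_{ab}\,g_l)_{a,b}$ converge to limits $B_l$. Let $V\subseteq\mathbb R^K$ be the span of the columns of all the $B_l$, and let $R=\dim V$.

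**Lemma C.1.** *With high probability, Step 2 retains between $R$ and $K$ triples. Listing them with $s_1\ge s_2\ge\cdots$, there are $\xi_k\in\mathbb R^K$ such that:*

1. *$\sqrt n\,s_ku_k(i)/\log n=N_i\xi_k+o(1)$ uniformly in $i$, where $u_k(i)\in\mathbb R^m$;*
2. *$\|\sqrt n\,v_k-Z\xi_k\|_2=o(\sqrt n)$ and $\langle\xi_k,\xi_{k'}\rangle_\rho=\mathbf 1\{k=k'\}+o(1)$;*
3. *$\xi_1,\dots,\xi_R$ lie within $o(1)$ of $V$.*

*Proof.* Use the encoding $f=\begin{pmatrix}0&g^\top\\g&0\end{pmatrix}$. Up to a reordering of coordinates, $F$ is the symmetric dilation of $M$, and $(v_k,u_k)/\sqrt2$ is an eigenvector with eigenvalue $s_k$. Let $M^*$ be the corresponding part of $F^*$.

The rows of $M^*$ are block vectors, so its rank is at most $K$. Also,
$$\frac{\|M^*Zw\|_2^2}{n\log^2n}\to\sum_l\|B_l\operatorname{diag}(\rho)w\|_\rho^2,$$
and the limit is a quadratic form of rank $R$. Since $\|M-M^*\|=O(\sqrt{\log n})$, Weyl's inequality gives $s_R=\Omega(\log n)$ and $s_{K+1}<\tau\log n$.

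Define $\xi_k$ by $Z\xi_k=\sqrt n\,M^{*\top}u_k/s_k$. Parts 1 and 2 follow from Lemma 5.1 and the orthonormality of the $v_k$. Finally, the definition gives $\xi_k=\sum_lB_{l,n}w_l$ for vectors $w_l$ of norm $O(\log n/s_k)$. This proves part 3. ∎

Fix $\Xi\in\mathbb R^{K\times R}$ whose columns are a $\rho$-orthonormal basis of $V$, and define the seminorm $|N|=\|N\Xi\|_F$. Let $X_i=(\sqrt n\,s_ku_k(i)/\log n)_{k\le R}$. By Lemma C.1, $(\xi_1,\dots,\xi_R)$ is within $o(1)$ of $\Xi$ times an orthogonal matrix. The profiles are bounded by (4), so
$$\|X_i-X_j\|_F=|N_i-N_j|+o(1)\qquad\text{uniformly in }i,j.\tag{14}$$

### C.3 The shape of a community

For $\Theta\in\mathbb R^{m\times K}$ with columns $\Theta_c$, let
$$\Lambda_{a,n}(\Theta)=\varepsilon^{-1}\sum_c\rho_c\big(\mathbb E_{ac}\,e^{\langle\Theta_c,g\rangle}-1\big).$$
By tameness, these functions and their first two derivatives are locally bounded, uniformly in $n$. By the Arzelà–Ascoli theorem, we may assume that they converge to a differentiable function $\Lambda_a$. The Gärtner–Ellis theorem then applies to $N_i$ for $i\in\mathcal C_a$, with rate $\Lambda_a^*$.

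The sets $\mathcal K_a(\beta)=\{\Lambda_a^*\le\beta\}$ are compact and convex. The only point of $\mathcal K_a(0)$ is $\mu_a=\nabla\Lambda_a(0)$, whose entries are $\mu_a(l,c)=\rho_cB_l(a,c)$. The map $\beta\mapsto\mathcal K_a(\beta)$ is continuous in Hausdorff distance, by convexity for $\beta>0$ and by compactness at $0$.

**Lemma C.2.** *Let $U\subseteq\mathcal C_a$ be nonempty and determined by $(\sigma^*,y)$. With high probability, $\{N_i:i\in U\}$ is within Hausdorff distance $o(1)$ of $\mathcal K_a(\log|U|/\log n)$. Moreover, $N_i=\mu_a+o(1)$ for more than half of the vertices of $U$.*

*Proof.* Given $\sigma^*$, the profiles are independent of $y$. So it suffices to treat deterministic sets with $\log|U|/\log n\to\beta$. The second claim follows from Markov's inequality, since $N_i\to\mu_a$ in probability.

Fix $\delta>0$. On the closed set of points at distance at least $\delta$ from $\mathcal K_a(\beta)$, the infimum of $\Lambda_a^*$ exceeds $\beta$. By a union bound, with high probability no $N_i$ with $i\in U$ lies there. This settles the case $\beta=0$.

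If $\beta>0$, cover $\mathcal K_a(\beta)$ by finitely many open $\delta$-balls centered in it. By convexity, each ball contains a point where $\Lambda_a^*<\beta$. Choose $U'\subseteq U$ of size $\lfloor|U|/\log n\rfloor$, and delete the terms $j\in U'$ from the profiles of vertices in $U'$. By (3) with $v=O(1)$, this changes them uniformly by $o(1)$.

The modified profiles are i.i.d. and obey the same large deviation principle. Each falls in a given ball with probability at least $n^{-\beta'}$, for some $\beta'<\beta$. As $|U'|=n^{\beta-o(1)}$, every ball is hit with high probability. ∎

## Appendix D: Proofs of Theorems 1 and 2

Throughout this appendix $g$ is given by (2), and we work along a subsequence as in Appendix C.

### D.1 Directions outside $V$ carry no signal

The constant layer puts $\mathbf 1$ in $V$. If $l(b,c)$ is the index of the layer $r_{bc}$, then $\Gamma_n(w)=\sum_{b,c}w_b\,(B_{l(b,c),n}\,w)_c$. Hence
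$$w\perp V\quad\Longrightarrow\quad\Gamma_n(w)\to0.\tag{15}$$
Write $f_a^\circ=(f_{ac}^\circ)_{c\in[K]}$. We claim that
$$\|\langle f_a^\circ,w\rangle\|_{\bar P}^2=o(\varepsilon)\qquad\text{for all $a$ and all }w\perp V.\tag{16}$$

- Under (A3)(i), (15) forces $V=\mathbb R^K$, and there is nothing to prove.
- Under (A3)(ii), write $\sum_cw_cf_{ac}=(1-\kappa)\sum_cw_cr_{ca}+O(\sum_cr_{ac}^2)$. The first term has squared norm at most $\varepsilon\Gamma_n(w)=o(\varepsilon)$. The second has squared norm $o(\varepsilon)$ by assumption. Centering does not increase the norm.
- If $K=2$ and $V\ne\mathbb R^2$, then (15) applies to $w=(1,-1)$. The $r_{ab}$ sum to zero, so $\|r_{ab}\|_{\bar P}^2=o(\varepsilon)$ for all $a,b$. The same then holds for $f_{ab}$.

Choose an orthonormal basis $\mathcal B$ of $\mathbb R^K$ made of vectors in $V$ and vectors in $V^\perp$. For any $K\times K$ matrix $T$,
$$\sum_{j\ne i}\big(Tf_a^\circ(A_{ij})\big)_{\sigma_j^*}=\sum_{w\in\mathcal B}\sum_c(Tw)_c\sum_{j\in\mathcal C_c\setminus\{i\}}\langle f_a^\circ(A_{ij}),w\rangle.\tag{17}$$
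By (4), (6) and (16), with high probability the innermost sums are uniformly $O(\log n)$ for $w\in V$ and $o(\log n)$ for $w\perp V$.

### D.2 Proof of Lemma 5.2

By Lemma C.1(2), all but $o(n)$ vertices $j$ satisfy $\sqrt n\,v_k(j)=\xi_k(\sigma_j^*)+o(1)$ for every $k$. With high probability, the sample in Step 3 contains such a vertex $j_c$ from each community $c$. For these anchors, Lemma C.1(1) gives
$$n\hat F_{ac}(i,j_c)=\sum_{j\ne i}f^\circ_{ac}(A_{ij})\sum_k\xi_k(\sigma_j^*)\xi_k(c)+o(\log n).$$
Multiply by $\rho_c$ and sum over $c$. Up to $o(\log n)$, the result is the left side of (17) with
$$Tw=\sum_k\langle\xi_k,w\rangle_\rho\,\xi_k.$$

By parts 2 and 3 of Lemma C.1, $T$ is bounded and $Tw=w+o(1)$ for $w\in V$. Replacing $T$ by the identity therefore changes (17) by $o(\log n)$, and gives $\sum_{j\neq i}f^\circ_{a\sigma_j^*}(A_{ij})$. Finally, $\gamma_a=\sum_{j\ne i}\int f_{a\sigma_j^*}\,d\bar P+o(\log n)$, which undoes the centering. ∎

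### D.3 Proof of Lemma 5.3

We construct an estimator $\tilde\sigma$ that achieves exact recovery. It is used only in the proof, so it may depend on the subsequence. Let $h_i(a)=(\log n)^{-1}\sum_{j\ne i}f_{a\sigma^*_j}(A_{ij})$ be the normalized edge part of the genie score.

Suppose first that $K=2$ and $V\ne\mathbb R^2$. By Section D.1, every $f_{ab}$ has means and second moments $o(\varepsilon)$, so $h_i(a)=o(1)$ uniformly. Lemma 4.1 then shows that $\tilde\sigma_i=\arg\max_aS_a(y_i)$ succeeds.

In every other case, $e_a-e_b\notin V^\perp$ for all $a\neq b$. This follows from $V=\mathbb R^2$, or from (A2) and (15). We proceed in three steps.

*The centers are distinct.* If $|\mu_a-\mu_b|=0$, then $\langle B_l(e_a-e_b),w\rangle_\rho=0$ for all $l$ and all $w\in V$. Taking $w=B_l(e_a-e_b)$ gives $B_l(e_a-e_b)=0$ for all $l$. This means $e_a-e_b\perp V$, a contradiction.

*Communities are separated among vertices with similar side information.* By (17) with $T$ the identity, $h_i(a)$ is within $o(1)$ of an affine function of $N_i\Xi$ with bounded coefficients. Hence
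$$|h_i(a)-h_j(a)|\le C|N_i-N_j|+o(1).\tag{18}$$
Let $\delta$ be as in Lemma 4.1. By (4), there is a constant $C'$ that bounds all $|h_i(a)-h_i(b)|$ with high probability. Divide $[-\infty,\infty]$ into $[-\infty,-C')$, $(C',\infty]$ and finitely many intervals of length at most $\delta$.

Put $\ell_{ab}(y)=\log(S_a(y)/S_b(y))/\log n$, with $0/0=1$. Say that two vertices lie in the same *cell* if, for all $a,b$, their values of $\ell_{ab}$ fall in the same piece. There are $O(1)$ cells, and they depend only on $y$.

Suppose $i\in\mathcal C_a$ and $j\in\mathcal C_b$ share a cell, with $a\ne b$. By Lemma 4.1,
$$\ell_{ab}(y_i)+h_i(a)-h_i(b)\ge\delta,\qquad\ell_{ab}(y_j)+h_j(a)-h_j(b)\le-\delta.$$
Their common piece must be bounded, so the two differences of edge parts are at least $\delta$ apart. By (18), $|N_i-N_j|\ge\delta'$ for a constant $\delta'>0$. Decrease $\delta'$ so that also $|\mu_a-\mu_b|\ge\delta'$ for all $a\neq b$.

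*The estimator.* Join two vertices of the same cell if $\|X_i-X_j\|_F<\delta'/2$. By (14), no link joins different communities. By Lemma C.2, the profiles of one community within one cell are within Hausdorff distance $o(1)$ of a convex set, so these vertices form a single component. The components are thus exactly the nonempty intersections of communities with cells.

In each component, choose a representative $i$ such that more than half of the component lies within $\delta'/5$ of $X_i$. By Lemma C.2 such a vertex exists, and any such vertex satisfies $|N_i-\mu_{\sigma_i^*}|\le\delta'/5+o(1)$. Two representatives are therefore within $\delta'/2$ of each other exactly when they belong to the same community. Merging components accordingly gives $\tilde\sigma\sim\sigma^*$ with high probability.

To finish, choose $q\to0$ with $q>0$ and $\mathbb P(\tilde\sigma\not\sim\sigma^*)\le q$. If Step 0 was used, we regard $\tilde\sigma$ as a randomized estimator based on the original data. The posterior mass outside the class of $\tilde\sigma$ has mean at most $q$, so it is at most $\sqrt q$ with high probability. By (7), $\pi(\sigma^*)>\sqrt q$ with high probability. On these events, $\pi(\sigma)\ge\pi(\sigma^*)$ implies $\sigma\sim\tilde\sigma\sim\sigma^*$. ∎

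### D.4 Completing the proofs

By Lemmas 4.1 and 5.2, $\sigma^*$ is among the candidates of Step 3 with high probability. The output then has posterior at least $\pi(\sigma^*)$, and Lemma 5.3 shows that it has the correct partition. This proves Theorems 1 and 2.

If some estimator returns $\sigma^*$ itself with high probability, the last paragraph of Section D.3 applies with equality in place of $\sim$. Algorithm 1 then also returns $\sigma^*$. ∎

## Appendix E: Proof of Theorem 3

Apply Appendix C to $g(x)=(\varepsilon,x)$ for $x\in\{0,1\}$. Then $B_1=\mathbf 1\mathbf 1^\top$ and $B_2=Q$, so $V$ is the space in the theorem. The first row of $N_i$ is $\rho+o(1)$. Denote the second row by $\deg_i\in\mathbb R^K$.

For $i\in\mathcal C_a$, the limiting cumulant function of $\deg_i$ is $\sum_c\rho_cQ_{ac}(e^{\theta_c}-1)$, whose Legendre transform is $D_a$. By Lemma C.2,
$$\{\deg_i:i\in\mathcal C_a\}\to\{D_a\le1\}\quad\text{in Hausdorff distance, in probability.}\tag{19}$$

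**Part 1.** If $J>1$, the compact convex sets $\Xi^\top\{D_a\le1\}$ are pairwise disjoint. By (14) and (19), the points $X_i$ of one community are connected by steps of length $o(1)$, while different communities stay a constant distance apart. Single linkage, stopped at $K$ clusters, returns the communities.

**Part 2.** Every encoding has the form $f(x)=xF_1+\varepsilon F_0$, and tameness makes $F_0$ and $F_1$ bounded. Thus
$$F^*=\varepsilon\big(ZQZ^\top\otimes F_1+\mathbf 1\mathbf 1^\top\otimes F_0\big).$$
By Weyl's inequality, at most $Kd$ eigenpairs enter the embedding. For each of them, $\sqrt n\,\bar u(j)$ is row $\sigma^*_j$ of a bounded matrix $\xi\in\mathbb R^{K\times d}$ whose columns lie in $V$. Lemma 5.1 gives
$$\sqrt n\,\lambda u(i)/\log n=F_1\xi^\top\deg_i+F_0\xi^\top\rho+o(1).\tag{20}$$

If $J<1$, there are $a\neq b$ and $x,x'$ with $x-x'\perp V$, $D_a(x)<1$ and $D_b(x')<1$. By (19), some $i\in\mathcal C_a$ and $j\in\mathcal C_b$ have $\deg_i=x+o(1)$ and $\deg_j=x'+o(1)$. Since $\xi^\top(x-x')=0$, (20) gives $\|Y_i-Y_j\|=o(1)$.

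For $F=A$, (20) reads $Y_i=\Xi'^\top\deg_i+o(1)$, where the columns of $\Xi'$ lie in $V$ and are asymptotically $\rho$-orthonormal. After adding a small multiple of $\mathbf 1$ to both $x$ and $x'$, they are interior points of $\{D_a\le1\}$ and $\{D_b\le1\}$. The images of these two sets under $\Xi'^\top$ then contain a common ball whose radius is bounded below. By (19), every point of this ball is within $o(1)$ of both embedded communities. Its center therefore lies in both convex hulls.

**Part 3.** Here $I=\min_{a\ne b}\max_tL^{ab}(t)$, where
$$L^{ab}(t)=\sum_c\rho_c\big((1-t)Q_{ac}+tQ_{bc}-Q_{ac}^{1-t}Q_{bc}^t\big).$$
Row 2 of $Q$ is the average of rows 1 and 3, so convexity gives $L^{12}\le L^{13}/2$. The minimum is thus attained at $(a,b)=(1,2)$ or $(2,3)$. For either pair, the vector $\zeta=(\log(Q_{bc}/Q_{ac}))_c$ has inner product $\pm\log(4/3)$ with $(1,-2,1)\in V^\perp$. Choose $w\perp V$ with $\langle w,\zeta\rangle>0$.

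Let $t\in(0,1)$ maximize $L=L^{ab}$, and put $x_c=\rho_cQ_{ac}^{1-t}Q_{bc}^t$. Direct calculation gives
$$D_a(x)=L(t)-tL'(t)=I,\qquad D_b(x)=L(t)+(1-t)L'(t)=I,$$
$$\nabla D_a(x)=t\zeta,\qquad\nabla D_b(x)=-(1-t)\zeta.$$
For small $s>0$, both $D_a(x-sw)$ and $D_b(x+sw)$ are less than $I$. The two points differ by an element of $V^\perp$, so $J<I$. Both $I$ and $J$ are proportional to $\gamma$, which gives an interval of values with $J<1<I$. ∎
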